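# THE MINIMAX COMPLEXITY OF SELF-CONCORDANT MINIMIZATION WITH LOW EFFECTIVE DIMENSION, ATTAINED BY A REGULARIZED SR1 METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A regularized randomized symmetric rank-one (SR1) method was recently shown to minimize an $L$-smooth, $M$-self-concordant function to accuracy $\varepsilon$ in $\tilde{\mathcal O}\big(d_{\rm eff}L(M+1)D^2(M+\varepsilon^{-1/2})\big)$ iterations. Here $d_{\rm eff}L$ bounds the Hessian trace and $D$ bounds the diameter of the initial level set. Under the same assumptions, we give a deterministic regularized SR1 method that needs only

$$\tilde{\mathcal O}\Big(\min\Big\{\big(LD^2/\varepsilon\big)^{1/2},\ \big(d_{\rm eff}LD^2(M^2+1/\varepsilon)\big)^{1/3}\Big\}\Big)$$

gradients and Hessian-vector products. We prove a lower bound for all deterministic methods that matches this in all five parameters, with a loss of one logarithm on each side. The two bounds reveal a threshold at $k_*=(d_{\rm eff}LD^2M^2)^{1/3}$ queries. Up to logarithms, accelerated gradient descent (AGD) is optimal before the threshold, however small the effective dimension. After it, the problem is as easy as a quadratic one.

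## 1 INTRODUCTION

This paper concerns the number of gradients and Hessian-vector products needed to solve

$$\min_{x\in\mathbb R^d}f(x),\tag{1}$$

where $f$ is smooth and self-concordant, and $d$ is too large for a full Hessian to be learned.

In many learning problems the Hessian trace is at most $d_{\rm eff}L$ with $d_{\rm eff}\ll d$. The paper *Implicit Bias of Hessian Approximation in Regularized Randomized SR1 Method*, cited below as [IB], shows that randomized SR1 updates remove the large eigenvalues of the approximation error first. Its main convergence result (Theorem 2 there) is the dimension-free iteration bound

$$\tilde{\mathcal O}\big(d_{\rm eff}L(M+1)D^2(M+\varepsilon^{-1/2})\big).\tag{2}$$

This has the same exponent of $\varepsilon$ as AGD, which needs neither self-concordance nor a trace bound. For quadratics, a trace bound is known to improve the exponent from $1/2$ to $1/3$ (Liu et al., 2023). For general objectives the Hessian changes while it is being learned, and $M$ controls how fast. This raises a question: for which $M$ and $\varepsilon$ does a low effective dimension help, and by how much?

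We answer it for deterministic methods, up to logarithmic factors.

- **Upper bound (Theorem 2).** A regularized SR1 method reaches accuracy $\varepsilon$ in $\mathcal O\big(1+k_*\ln(e+k_*)+(d_{\rm eff}LD^2/\varepsilon)^{1/3}\big)$ queries. The start-up cost $d_{\rm eff}LD^2M^2$ in (2) is replaced by its cube root, and the accuracy term no longer contains $M$.
- **Lower bound (Theorem 3).** With fewer than about $k_*/\ln k_*$ queries, no deterministic method improves on the error of AGD by more than a squared logarithm. Quadratics cannot show this when $d_{\rm eff}$ is small, so we construct a new self-concordant hard function.

**Organization.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 treats the Hessian approximation, and Section 5 builds the method on it. Section 6 gives the lower bound and Section 7 concludes. Complete proofs are in the Appendix.

## 2 RELATED WORK

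**Hessian approximation methods.** The effect of outlying eigenvalues on conjugate gradients is classical (Axelsson & Lindskog, 1986). Frangella et al. (2023) remove such eigenvalues by Nyström preconditioning. The closest work to ours is Liu et al. (2023), who prove that the exponent $1/3$ is optimal, up to logarithms, for quadratics of bounded trace. For convex functions with an $H$-Lipschitz Hessian, and with trace and distance normalized to one, they obtain $\tilde{\mathcal O}(H^{2/21}\varepsilon^{-3/7}+H^{2/7}\varepsilon^{-2/7})$. Together with AGD, this is the best dimension-free guarantee we know for our class. Jiang et al. (2024) combine Krylov subspaces with cubic regularization.

**Quasi-Newton methods.** Rodomanov & Nesterov (2021) and Lin et al. (2022) give local rates for greedy and random updates. Jiang & Mokhtari (2023) obtain a global rate that overtakes AGD after about $d$ iterations. Mokhtari & Patitucci (2026) improve it to $\mathcal O(\min\{k^{-2},dk^{-3}\})$. They can replace $d$ by a sparsity parameter of the Hessian, which a trace bound does not control.

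**Acceleration and lower bounds.** Acceleration through a gradient that is orthogonal to the momentum direction goes back to Nemirovski; see Nesterov et al. (2021). We use this idea inside a proximal scheme, in the spirit of Monteiro & Svaiter (2013). Our two kinds of step resemble the serious and null steps of bundle methods. The lower bound uses the resisting oracle of Nemirovski & Yudin (1983) in the zero-chain form of Carmon et al. (2020). Its quadratic case is a version of the chain in Nesterov (2018). Our contribution there is a zero-chain that is also self-concordant and has small Hessian trace everywhere.

## 3 PRELIMINARIES

### 3.1 NOTATION AND PROBLEM SETUP

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|h\|_x=(h^\top\nabla^2f(x)h)^{1/2}$. The function $f\in C^2(\mathbb R^d)$ is convex, with minimizer $x^*$ and minimum $f^*$. The assumptions are those of [IB].

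**Assumption 1** (Bounded level set). *The set $\{x:f(x)\le f(x_0)\}$ has diameter at most $D$.*

**Assumption 2** (Smoothness and effective dimension). *For all $x$, $\|\nabla^2f(x)\|\le L$ and $\operatorname{tr}\nabla^2f(x)\le T:=d_{\rm eff}L$, where $d_{\rm eff}\ge1$.*

**Assumption 3** (Self-concordance). *For some $M>0$ and all $x,h$ with $M\|h\|_x<1$,*

$$(1-M\|h\|_x)^2\,\nabla^2f(x)\preceq\nabla^2f(x+h)\preceq(1-M\|h\|_x)^{-2}\,\nabla^2f(x).\tag{3}$$

A *query* $(x,h)$ returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)h$. One iteration of [IB] uses at most two queries.

Let $\mathcal E(k)$ be the minimax value of $f(\text{output})-f^*$ for deterministic methods with at most $k$ queries. The worst case is over all dimensions and all instances satisfying Assumptions 1–3. Let $\mathcal K(\varepsilon)$ be the least $k$ with $\mathcal E(k)\le\varepsilon$. Finally, put

$$k_*=(TD^2M^2)^{1/3},\qquad \Lambda=\ln(e+k_*/d_{\rm eff}).$$

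### 3.2 METHODOLOGY

**SR1 update.** For $0\preceq\mathbf B\preceq\mathbf A$ and $\mathbf s^\top(\mathbf A-\mathbf B)\mathbf s>0$, define

$$\mathbf{SR1}(\mathbf A,\mathbf B,\mathbf s)=\mathbf B+\frac{(\mathbf A-\mathbf B)\mathbf s\mathbf s^\top(\mathbf A-\mathbf B)}{\mathbf s^\top(\mathbf A-\mathbf B)\mathbf s}.$$

The update costs one product with $\mathbf A$, and the result agrees with $\mathbf A$ on $\mathbf s$. By the Cauchy–Schwarz inequality, it lies between $\mathbf B$ and $\mathbf A$.

**Warm start.** After $k$ gradients, AGD returns a point with $f-f^*\le2L\|x_0-x^*\|^2/(k+1)^2$ (Beck & Teboulle, 2009, Theorem 4.4).

## 4 SR1 APPROXIMATION OF THE NEWTON DECREMENT

### 4.1 MOTIVATION AND MAIN RESULT

Making $\|\mathbf A-\mathbf B\|$ smaller than a regularizer $\lambda$, as in [IB], can take about $\operatorname{tr}(\mathbf A)/\lambda$ rank-one updates. Our method needs less: an approximation of the regularized Newton decrement at the current gradient. We therefore update $\mathbf B$ along its own regularized steps. We also leave one direction $\mathbf w$ unregularized, which will later be the momentum direction.

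---

**Algorithm 1** SR1 along regularized steps

**Requires:** $\mathbf A\succ0$, $\mathbf g\ne0$, a vector $\mathbf w$, $\lambda>0$, an integer $J\ge1$.

1. Let $\mathbf P$ be the orthogonal projector onto $\mathbf w^\perp$. Set $\mathbf B_0=\mathbf{SR1}(\mathbf A,0,\mathbf w)$, or $\mathbf B_0=0$ if $\mathbf w=0$.
2. For $i=0,\dots,J-1$:
   - Set $\mathbf s_i=(\mathbf B_i+\lambda\mathbf P)^{-1}\mathbf g$, $\ \mathbf z_i=\mathbf s_i/(\mathbf g^\top\mathbf s_i)$, and $b_i=\mathbf z_i^\top(\mathbf A-\mathbf B_i)\mathbf z_i$.
   - If $b_i=0$, return $(\mathbf B,\mathbf s,\mathbf z)=(\mathbf B_i,\mathbf s_i,\mathbf z_i)$.
   - Set $\mathbf B_{i+1}=\mathbf{SR1}(\mathbf A,\mathbf B_i,\mathbf z_i)$.
3. Return $\mathbf B=\mathbf B_J$, $\ \mathbf s=(\mathbf B_J+\lambda\mathbf P)^{-1}\mathbf g$, and $\mathbf z=\sum_ib_i^{-1}\mathbf z_i\big/\sum_ib_i^{-1}$.

---

**Theorem 1.** *Algorithm 1 is well defined. Its output satisfies $0\preceq\mathbf B\preceq\mathbf A$, $\ \mathbf g^\top\mathbf z=1$, and*

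$$\mathbf z^\top(\mathbf A+\lambda\mathbf P)\mathbf z\le\frac{1+\eta}{\mathbf g^\top\mathbf s},\qquad \eta=\frac1{J^2}+\frac{\min\{\operatorname{tr}\mathbf A,\ J\|\mathbf A\|\}}{\lambda J^3}.\tag{4}$$

Thus $\mathbf g^\top\mathbf s$ overestimates $\mathbf g^\top(\mathbf A+\lambda\mathbf P)^{-1}\mathbf g$ by a factor of at most $1+\eta$. Such two-sided estimates are familiar from Gauss and Gauss–Radau quadrature (Golub & Meurant, 2010), and the exponent $1/3$ is the known one for quadratics. What we need from Theorem 1 is the pair $(\mathbf B,\mathbf z)$: a lower model and a descent direction, obtained without a logarithmic overhead.

### 4.2 PROOF SKETCH OF THEOREM 1

Let $\tau_i$ be the trace of the $i$-th update. That update increases $1/(\mathbf g^\top\mathbf s_i)$ by at least $b_i/(1+\tau_i/\lambda)$. The excess energy of the average $\mathbf z$ is at most $1/\sum_ib_i^{-1}$. Also, $\sum_i\tau_i\le\operatorname{tr}\mathbf A$. Hölder's inequality with three factors combines these facts into (4). Appendix B has the details.

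## 5 AN OPTIMAL REGULARIZED SR1 METHOD

### 5.1 THE FRAMEWORK

Algorithm 2 works in stages, each of which halves a bound $\Delta$ on the error. It keeps an iterate $x$ and a momentum point $v$. If the estimated decrement is large, it moves $x$ and decreases $f$. Otherwise, the SR1 matrix gives an affine minorant of $f$ that is constant along $v-x$, and the method uses it to move $v$ towards $x^*$. After the warm start, no query is made at an extrapolated point.

---

**Algorithm 2** Regularized SR1 with a free momentum direction

**Requires:** $x_0,L,T,D,M,\varepsilon$.

1. Run $k_0=\lceil\min\{k_*,(2LD^2/\varepsilon)^{1/2}\}\rceil$ steps of AGD to obtain $x$. Set $\Delta=2LD^2/k_0^2$.
2. While $\Delta>\varepsilon$:
   - Set $v=x_0$ and
   $$N=\lceil4+16M^2\Delta\rceil,\quad\theta=\frac\Delta N,\quad\lambda=\frac{N^2\Delta}{4D^2},\quad J=1+\Big\lceil\min\Big\{\Big(\frac T\lambda\Big)^{1/3},\Big(\frac L\lambda\Big)^{1/2}\Big\}\Big\rceil.$$
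   - Repeat $8N$ times:
     - Set $\mathbf g=\nabla f(x)$, and return $x$ if $\mathbf g=0$.
     - Run Algorithm 1 with $\mathbf A=\nabla^2f(x)$ and $\mathbf w=v-x$.
     - If $\mathbf g^\top\mathbf s>\theta$, set $x\leftarrow x-\frac\theta4\mathbf z$ (*descent step*).
     - Otherwise, set $v\leftarrow v-\frac N4\mathbf P\mathbf s$ (*momentum step*).
   - Set $\Delta\leftarrow\Delta/2$.
3. Return $x$.

---

### 5.2 COMPUTATIONAL COMPLEXITY

Each of the $8N$ rounds takes at most $J+1$ queries, since $\mathbf g$ and $\mathbf A\mathbf w$ come from the same query. The matrix $\mathbf B_0+\lambda\mathbf P$ differs from $\lambda\mathbf I$ by rank at most two. If the Sherman–Morrison corrections are stored, applying $(\mathbf B_i+\lambda\mathbf P)^{-1}$ costs $\mathcal O((i+1)d)$ operations. A run with $k$ queries therefore needs $\mathcal O(k^2d)$ further operations.

### 5.3 CONVERGENCE ANALYSIS

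**Lemma 1** (One stage). *If a stage starts with $f(x)-f^*\le\Delta$, it ends with $f(x)-f^*\le\Delta/2$.*

When $M^2\Delta$ is large, a stage has about $M^2\Delta$ rounds, and each takes at most about $k_*/(M^2\Delta)$ updates. The resulting bound on the cost of a stage does not depend on $\Delta$. This is the origin of $k_*$.

**Theorem 2** (Upper bound). *Under Assumptions 1–3, Algorithm 2 returns $x$ with $f(x)-f^*\le\varepsilon$ after*

$$\mathcal O\left(1+\min\left\{\Big(\frac{LD^2}\varepsilon\Big)^{1/2},\ \ k_*\Lambda+\Big(\frac{d_{\rm eff}LD^2}\varepsilon\Big)^{1/3}\right\}\right)\tag{5}$$

*queries. The implied constant is absolute.*

Both statements are proved in Appendix C.

### 5.4 COMPARISON IN HIGH-DIMENSIONAL SCENARIOS

For generalized linear models with normalized data, the same constant bounds the norm and the trace of the Hessian. We therefore compare guarantees at $L=D=d_{\rm eff}=1$ and $M\ge1$, omitting logarithms. Assumptions 2 and 3 make the Hessian Lipschitz with $H=2ML^{3/2}$, so the bound of Liu et al. (2023) applies.

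| Method | Queries | At $\varepsilon=M^{-2}$ |
|---|---|---|
| Regularized randomized SR1 [IB] | $M^2+M\varepsilon^{-1/2}$ | $M^2$ |
| AGD | $\varepsilon^{-1/2}$ | $M$ |
| Liu et al. (2023) | $M^{2/21}\varepsilon^{-3/7}+M^{2/7}\varepsilon^{-2/7}$ | $M^{20/21}$ |
| **Algorithm 2, and our lower bound** | $\min\{\varepsilon^{-1/2},\,M^{2/3}+\varepsilon^{-1/3}\}$ | $M^{2/3}$ |

Using self-concordance directly matters here. Even with full Hessians, the Lipschitz-Hessian guarantee $(H/\varepsilon)^{2/7}$ of Monteiro & Svaiter (2013) would give $M^{6/7}$ in the last column.

## 6 A MATCHING LOWER BOUND

### 6.1 MAIN RESULT

**Theorem 3** (Lower bound). *There is an absolute constant $c>0$ such that the following hold for all $L,D,M>0$, $d_{\rm eff}\ge1$ and $k\ge1$.*

*(a)* $\displaystyle\ \mathcal E(k)\ge c\,\frac{LD^2}{k^2}\min\Big\{1,\frac{d_{\rm eff}}k\Big\}.$

*(b) If $k\ln(2k)\le c\,k_*$, then* $\displaystyle\ \mathcal E(k)\ge c\,\frac{LD^2}{k^2}\min\Big\{1,\frac{d_{\rm eff}}{\ln^2(2k)}\Big\}.$

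*The hard instances have dimension $\mathcal O(k)$.*

Part (a) is the familiar quadratic bound, verified under Assumption 1. Part (b) is new. Together with Theorem 2, they determine the complexity.

**Corollary 1** (Minimax complexity). *Let*

$$K=\min\Big\{(LD^2/\varepsilon)^{1/2},\ \big(d_{\rm eff}LD^2(M^2+1/\varepsilon)\big)^{1/3}\Big\},$$

*and suppose that $K$ exceeds a sufficiently large absolute constant. Then*

$$\Omega(K/\ln K)\le\mathcal K(\varepsilon)\le\mathcal O(K\ln K).$$

*If also $\varepsilon\le M^{-2}\Lambda^{-3}$, then $\mathcal K(\varepsilon)=\Theta(K)$.*

### 6.2 PROOF SKETCH OF THEOREM 3

We start from a Nemirovski-type function $\max_j(-j-x_j)$. It equals the least $t$ for which all slacks $s_j=j+x_j+t$ are nonnegative. A logarithmic barrier on the slacks would make it self-concordant, but the gradient would then involve every coordinate.

We use the terms $(x_j-x_{j-1})^2/s_j$ instead, with a logarithm only on $s_1$. Their gradients vanish on undiscovered coordinates. Their combined Hessian still controls the relative change of every slack, which gives self-concordance.

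The Hessian trace is then of order $\sum_j1/s_j$, which is too large if many slacks are small together. To prevent this, we use two families of slacks, $j+x_j+t$ and $j+2x_j+t$, and add a penalty that keeps their ratio bounded. A bounded ratio forces both slacks to be $\Omega(|j+t|)$, so the trace is a harmonic sum. On an undiscovered coordinate the two slacks coincide, so the penalty reveals nothing. Appendix D gives the proof.

## 7 DISCUSSION

Suppose that $d_{\rm eff}\ll k_*$. Up to logarithms, the minimax error is $LD^2/k^2$ for $k\lesssim k_*/\ln k_*$. It is $\Theta(d_{\rm eff}LD^2/k^3)$ for $k\gtrsim k_*\ln k_*$. The error therefore falls by a factor of about $k_*/d_{\rm eff}$ while the budget grows by only a squared logarithm. Self-concordance determines when a low effective dimension begins to help, and the trace determines the rate from then on.

# Appendix

## A NOTATION AND THEORY STRUCTURE

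The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. We write $a_+=\max\{a,0\}$, and $\mathbf 1$ for the all-ones vector.

Theorem 1 and Lemma 7 give Lemma 1, which gives Theorem 2. Theorem 3 follows from a reduction (Lemma 2) and the properties of the hard function (Lemmas 3–6). Lemmas 7–9 are elementary and are collected in Appendix E.

Besides the AGD bound, we use one external result (Nesterov, 2018, Theorem 5.1.7): a convex $f\in C^3(\mathbb R^d)$ with $|\nabla^3f(x)[h,h,h]|\le2M\|h\|_x^3$ for all $x,h$ satisfies (3).

## B POSTPONED PROOFS IN SECTION 4

*Proof of Theorem 1.* Put $\mathbf R_i=\mathbf A-\mathbf B_i$ and $\mathbf W_i=\mathbf B_i+\lambda\mathbf P$. The matrices $\mathbf R_i$ are positive semidefinite and decreasing, so their kernels increase. Hence

$$\mathbf R_j\mathbf w=0,\qquad\mathbf R_j\mathbf z_i=0\quad(i<j).\tag{6}$$

If $y^\top\mathbf W_iy=0$, then $\mathbf Py=0$, so $y$ is a multiple of $\mathbf w$. Then $y^\top\mathbf Ay=y^\top\mathbf B_iy=0$, so $y=0$. Thus $\mathbf W_i\succ0$ and the algorithm is well defined.

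Let $\nu_i=\mathbf g^\top\mathbf W_i^{-1}\mathbf g$ and $a_i=1/\nu_i$. We have $\mathbf g^\top\mathbf z_i=1$ and $(\mathbf A+\lambda\mathbf P)\mathbf z_j=a_j\mathbf g+\mathbf R_j\mathbf z_j$. By (6),

$$\mathbf z_i^\top(\mathbf A+\lambda\mathbf P)\mathbf z_j=a_j+\delta_{ij}b_j\qquad(i\le j).\tag{7}$$

If the algorithm stops because $b_i=0$, then (7) gives (4). Assume from now on that all $b_i>0$.

**Step 1: progress of one update.** Let $\mathbf r_i=\mathbf R_i\mathbf z_i$ and $\tau_i=\|\mathbf r_i\|^2/b_i$, so that $\mathbf B_{i+1}-\mathbf B_i=\mathbf r_i\mathbf r_i^\top/b_i$. These increments sum to a matrix at most $\mathbf A$, and therefore

$$\sum_{i<J}\tau_i\le\min\{\operatorname{tr}\mathbf A,\ J\|\mathbf A\|\}.\tag{8}$$

By (6), $\mathbf P\mathbf r_i=\mathbf r_i$. Consequently,

$$\mathbf r_i^\top\mathbf W_i^{-1}\mathbf r_i=\max_y\{2\mathbf r_i^\top y-y^\top\mathbf W_iy\}\le\max_y\{2\mathbf r_i^\top\mathbf Py-\lambda\|\mathbf Py\|^2\}=\frac{b_i\tau_i}\lambda.$$

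Since $\mathbf r_i^\top\mathbf s_i=\nu_ib_i$, the Sherman–Morrison formula gives

$$\nu_i-\nu_{i+1}=\frac{\nu_i^2b_i^2}{b_i+\mathbf r_i^\top\mathbf W_i^{-1}\mathbf r_i}\ge\frac{\nu_i^2b_i}{1+\tau_i/\lambda}.$$

Dividing by $\nu_i\nu_{i+1}\le\nu_i^2$ yields

$$a_{i+1}-a_i\ge\frac{b_i}{1+\tau_i/\lambda}.\tag{9}$$

**Step 2: averaging.** Let $S=\sum_{i<J}1/b_i$. The vector $\mathbf z$ is the convex combination of the $\mathbf z_i$ with weights $1/(Sb_i)$. Hence $\mathbf g^\top\mathbf z=1$. Since the $a_i$ increase, (7) gives

$$\mathbf z^\top(\mathbf A+\lambda\mathbf P)\mathbf z\le a_J+\sum_{i<J}\frac{b_i}{(Sb_i)^2}=a_J+\frac1S.$$

By Hölder's inequality, (8) and (9),

$$J^3\le\Big(\sum_{i<J}\frac{b_i}{1+\tau_i/\lambda}\Big)\Big(\sum_{i<J}\frac1{b_i}\Big)\Big(\sum_{i<J}\Big(1+\frac{\tau_i}\lambda\Big)\Big)\le a_J\,S\,\eta J^3.$$

So $1/S\le\eta a_J$, which proves (4). $\square$

## C POSTPONED PROOFS IN SECTION 5

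### C.1 PROOF OF LEMMA 1

By Lemma 7(a), $\nabla^2f(x)\succ0$, so Theorem 1 applies. Since $J^3-J\ge J(J-1)^2\ge(J-1)^3$, the choice of $J$ gives $J^3-J\ge\min\{T,JL\}/\lambda$. Hence $\eta\le1$. The choice of $N$ gives $\theta\le\Delta/4$ and $\theta\le1/(16M^2)$.

**Descent steps.** Let $\mathbf g^\top\mathbf s>\theta$ and $h=-\theta\mathbf z/4$. Then $\mathbf g^\top h=-\theta/4$, and (4) gives $\|h\|_x^2\le\theta/8$. By Lemma 7(b),

$$f(x+h)\le f(x)-\frac\theta8=f(x)-\frac\Delta{8N}.\tag{10}$$

In particular, $f(x)$ never increases during a stage.

**Momentum steps.** Let $\mathbf g^\top\mathbf s\le\theta$, and suppose that $f(x)-f^*>\Delta/2$. Put $\mathbf q=\lambda\mathbf P\mathbf s$. Then

$$\mathbf g=\mathbf q+\mathbf B\mathbf s,\qquad\mathbf s^\top\mathbf B\mathbf s+\|\mathbf q\|^2/\lambda=\mathbf g^\top\mathbf s\le\theta.$$

Take $h=x^*-x$. Since $0\preceq\mathbf B\preceq\nabla^2f(x)$, we have $|h^\top\mathbf B\mathbf s|\le\sqrt\theta\,\|h\|_x$. Lemma 7(c) now gives

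$$f^*\ge f(x)+\mathbf g^\top h+\sqrt\theta\,\|h\|_x-\theta\ge f(x)+\mathbf q^\top h-\theta.$$

Because $\mathbf q\perp v-x$, it follows that

$$\mathbf q^\top(v-x^*)=\mathbf q^\top(x-x^*)\ge f(x)-f^*-\theta\ge\Delta/4.$$

The new point is $v^+=v-\frac N{4\lambda}\mathbf q$. Using $\|\mathbf q\|^2\le\lambda\theta$, we obtain

$$\|v^+-x^*\|^2\le\|v-x^*\|^2-\frac{N\Delta}{8\lambda}+\frac{N\Delta}{16\lambda}=\|v-x^*\|^2-\frac{D^2}{4N}.\tag{11}$$

**Counting.** Suppose that the error exceeds $\Delta/2$ at the end of the stage. It then does so throughout. By (10), there were fewer than $4N$ descent steps. By (11) and $\|x_0-x^*\|\le D$, there were at most $4N$ momentum steps. This is impossible, because the stage has $8N$ rounds. $\square$

### C.2 PROOF OF THEOREM 2

After the warm start, the error is at most $\Delta_0=2LD^2/k_0^2$. Correctness follows from Lemma 1 by induction. The $k_0$ queries of the warm start are within (5).

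Suppose that at least one stage is run. Then $k_0<(2LD^2/\varepsilon)^{1/2}$, so $k_0=\lceil k_*\rceil$. Hence

$$k_*\le(2LD^2/\varepsilon)^{1/2},\qquad M^2\Delta_0\le2k_*/d_{\rm eff}.\tag{12}$$

A stage uses at most

$$8N(J+1)\le24N+\min\big\{8(4TD^2N/\Delta)^{1/3},\ 16(LD^2/\Delta)^{1/2}\big\}\tag{13}$$

queries, and $N\le5+16M^2\Delta$. Since $\Delta\le2LD^2$, the minimum in (13) is at least one, so it absorbs the constant part of $24N$. By (12), the remaining parts of $24N$ sum to $\mathcal O(M^2\Delta_0)=\mathcal O(k_*)$ over all stages, which is within (5).

It remains to sum the minimum in (13). The values of $\Delta$ form a geometric sequence and all exceed $\varepsilon$. The second entry therefore sums to $\mathcal O((LD^2/\varepsilon)^{1/2})$. For the first entry there are two cases.

- If $M^2\Delta>1$, it is $\mathcal O(k_*)$. By (12), there are $\mathcal O(\Lambda)$ such stages.
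- If $M^2\Delta\le1$, it is $\mathcal O((TD^2/\Delta)^{1/3})$. These terms sum to $\mathcal O((TD^2/\varepsilon)^{1/3})$.

This proves (5). $\square$

## D POSTPONED PROOFS IN SECTION 6

In this appendix, subscripts on $x$ and $h$ denote coordinates, and the initial point is the origin.

### D.1 REDUCTION TO CHAINS

Let $E_l\subset\mathbb R^n$ be the span of the first $l$ coordinate vectors, with $E_0=\{0\}$. Call a convex $F\in C^3(\mathbb R^n)$ a *hard chain* if it has the following two properties.

- **(H1)** $\nabla F(E_{l-1})\subset E_l$ for $1\le l\le n$.
- **(H2)** $F(0)\le2n$, $\ F(6n\mathbf 1)\le-3n$, and $F(x)\ge-j-\frac32x_j$ for all $x$ and $j$.

For $\mathbf U\in\mathbb R^{3n\times n}$ with orthonormal columns $u_1,\dots,u_n$, define

$$f_{\mathbf U}(x)=F(\mathbf U^\top x)+\frac{\|x\|^2}{36n^2}.\tag{14}$$

**Lemma 2.** *Let $F$ be a hard chain. The set $\{f_{\mathbf U}\le f_{\mathbf U}(0)\}$ has diameter at most $R=112n^{3/2}$. For every deterministic method with $k<n$ queries, there is a $\mathbf U$ for which its error on $f_{\mathbf U}$ is at least $n$.*

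*Proof.* Let $x$ lie in the level set, and write $\|x\|=\beta n^{3/2}$. Some $j$ has $|u_j^\top x|\le\beta n$. By (H2), $\beta^2n/36\le3n+\frac32\beta n$, so $\beta\le56$. This bounds the diameter.

We choose $\mathbf U$ as the method runs. On receiving the $l$-th query $(x^l,h^l)$, pick a unit vector $u_l$ orthogonal to $u_1,\dots,u_{l-1}$ and to all vectors queried so far. Later columns will be orthogonal to these vectors too. Hence $\mathbf U^\top x^l$ and $\mathbf U^\top h^l$ lie in $E_{l-1}$ and are already determined.

By (H1), $\nabla F(\mathbf U^\top x^l)\in E_l$. Differentiating (H1) within $E_{l-1}$ gives $\nabla^2F(\mathbf U^\top x^l)\mathbf U^\top h^l\in E_l$. The answer to the query therefore depends only on $u_1,\dots,u_l$.

Once the method outputs $\hat x$, choose the remaining columns orthogonal to all queried vectors and to $\hat x$. This is possible because $n+2k+1\le3n$. Then $u_n^\top\hat x=0$, so $f_{\mathbf U}(\hat x)\ge-n$ by (H2). On the other hand, $f_{\mathbf U}(6n\mathbf U\mathbf 1)\le-3n+n=-2n$. $\square$

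### D.2 THE HARD FUNCTION

Fix an integer $n\ge64$ and put $p=\lceil10\log_2n\rceil$, so that $60\le p\le n$. Fix a real number $m\in[p,n]$. For $(x,t)\in\mathbb R^n\times\mathbb R$, $i\in\{1,2\}$ and $1\le j\le n$, define

$$s_{ij}=j+i\,x_j+t,\qquad\rho_{ij}=\frac{s_{i,j-1}+1}{s_{ij}}\ \ (j\ge2),\qquad\pi_{ij}=\frac{s_{3-i,j}}{s_{ij}},\qquad e_{ij}=(\pi_{ij}-3)_+.$$

On the open convex set where all $s_{ij}>0$, let

$$\Phi(x,t)=\frac tm+\sum_{i=1}^2\Big[-\ln\frac{s_{i1}}{2m}+\sum_{j=2}^ns_{ij}(\rho_{ij}-1)^2+\sum_{j=1}^ns_{ij}e_{ij}^p\Big].\tag{15}$$

We call the terms of the two inner sums *links* and *penalties*. A link can also be written as

$$s_{ij}(\rho_{ij}-1)^2=\frac{(s_{i,j-1}+1-s_{ij})^2}{s_{ij}}=\frac{i^2(x_j-x_{j-1})^2}{s_{ij}}.\tag{16}$$

Links and penalties are perspectives of convex $C^3$ functions, composed with affine maps. So $\Phi$ is convex and $C^3$, and the logarithms give $\Phi_{tt}>0$.

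For fixed $x$, the admissible $t$ form an open half-line, and $\Phi\to\infty$ as $t\to\infty$. At the left endpoint some $s_{ij}$ tends to zero. Then $\Phi\to\infty$ as well, through the logarithm if $j=1$ and through (16) if $j\ge2$. Hence there is a unique minimizer $t(x)$. Define

$$G(x)=\Phi(x,t(x)),\qquad F=mG.$$

By Lemma 9, these functions are convex and $C^3$ on $\mathbb R^n$.

**Lemma 3.** *$F$ is a hard chain.*

*Proof.* Let $x\in E_{l-1}$ and $j>l$. The logarithms do not involve $x_j$. The links involving $x_j$ have zero gradient by (16), since $x_j$ and its neighbors vanish. Also $\pi_{1j}=\pi_{2j}=1$, so the penalties involving $x_j$ vanish on a neighborhood. Thus $\partial_jG(x)=\partial_{x_j}\Phi(x,t(x))=0$, which is (H1).

At $(x,t)=(0,2m-1)$ and at $(6n\mathbf 1,-3n)$, all links and penalties vanish and $s_{i1}\ge2m$. This gives $F(0)\le2n$ and $F(6n\mathbf 1)\le-3n$.

At every admissible point and for $l\ge2$,

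$$\ln\frac{s_{i,l-1}}{s_{il}}\le\frac{s_{i,l-1}}{s_{il}}-1=(\rho_{il}-1)-\frac1{s_{il}}\le s_{il}(\rho_{il}-1)^2.$$

Summing over $2\le l\le j$ shows that the $i$-th bracket in (15) is at least $-\ln(s_{ij}/(2m))\ge-s_{ij}/(2m)$. Therefore $m\Phi\ge t-(s_{1j}+s_{2j})/2=-j-\frac32x_j$, which completes (H2). $\square$

### D.3 CURVATURE OF THE HARD FUNCTION

In this subsection, everything is evaluated at $(x,t)$ with $t=t(x)$. Dots denote derivatives along a direction $(h,\tau)$. Put

$$y_{ij}=\frac{\dot s_{ij}}{s_{ij}},\qquad\xi_{ij}=\dot s_{i,j-1}-\rho_{ij}\dot s_{ij},\qquad\sigma_j=\min\{s_{1j},s_{2j}\},\qquad\sigma=\min_j\sigma_j.$$

By Lemma 8,

$$\ddot\Phi=\sum_{i=1}^2\Big[y_{i1}^2+\sum_{j=2}^n\frac{2\xi_{ij}^2}{s_{ij}}+\sum_{j=1}^np(p-1)e_{ij}^{p-2}s_{ij}\dot\pi_{ij}^2\Big].\tag{17}$$

The same lemma turns the optimality condition $\Phi_t=0$ into

$$\frac1m=\sum_{i=1}^2\Big[\frac1{s_{i1}}+\sum_{j=2}^n(\rho_{ij}-1)^2+\sum_{j=1}^n\big((p-1)e_{ij}^p+2p\,e_{ij}^{p-1}\big)\Big].\tag{18}$$

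All terms on the right are nonnegative. It follows that

$$\tfrac12\le\rho_{ij}\le\tfrac32,\qquad\pi_{ij}\le4,\qquad p^2e_{ij}^{p-2}\le1.\tag{19}$$

To see the last bound, note that $e_{ij}\ge\frac12$ gives $p^2e_{ij}^{p-2}\le2p^2e_{ij}^{p-1}\le p/m\le1$. If $e_{ij}<\frac12$, then $p^2e_{ij}^{p-2}\le4p^22^{-p}\le1$.

**Lemma 4** (Control of the slacks). *For every direction and all $i,j$, we have $y_{ij}^2\le\ddot\Phi$. Moreover, $\sigma_j\ge\max\{m/2,\ |j+t|/8\}$.*

*Proof.* Fix $i$ and drop it from the notation. Since $\xi_j=s_{j-1}y_{j-1}-(s_{j-1}+1)y_j$,

$$y_j=\frac{s_{j-1}}{s_{j-1}+1}\,y_{j-1}+\frac1{s_{j-1}+1}\,(-\xi_j).$$

This is a convex combination, and $s_{j-1}+1=\rho_js_j\ge s_j/2$. Hence $y_j^2\le y_{j-1}^2+2\xi_j^2/s_j$. Iterating gives

$$y_j^2\le y_1^2+\sum_{l=2}^n\frac{2\xi_l^2}{s_l}\le\ddot\Phi.\tag{20}$$

Now take the direction $(0,1)$, for which $y_j=1/s_j$ and $\xi_j=1-\rho_j$. Apply the first inequality of (20) to the smallest slack. By (18),

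$$\frac1{\sigma^2}\le\frac2\sigma\Big(\frac1{s_1}+\sum_{l=2}^n(\rho_l-1)^2\Big)\le\frac2{\sigma m}.$$

So $\sigma\ge m/2$. Finally, $j+t=2s_{1j}-s_{2j}$, and both slacks lie in $(0,4\sigma_j]$ by (19). Thus $|j+t|\le8\sigma_j$. $\square$

**Lemma 5** (Smoothness and trace). *For all $x$, $\ \nabla^2G(x)\preceq C\operatorname{diag}(1/\sigma_1,\dots,1/\sigma_n)$. Consequently, $\|\nabla^2F(x)\|\le C$ and $\operatorname{tr}\nabla^2F(x)\le Cmp$.*

*Proof.* By Lemma 9, $h^\top\nabla^2G(x)h$ is at most the value of (17) in the direction $(h,0)$. In that direction $|\dot s_{ij}|\le2|h_j|$. We bound the three kinds of term using (19).

- The logarithms contribute $y_{i1}^2\le4h_1^2/\sigma_1^2\le Ch_1^2/\sigma_1$.
- Since $1/s_{ij}\le3/(2s_{i,j-1})$, a link contributes at most $C(h_{j-1}^2/\sigma_{j-1}+h_j^2/\sigma_j)$.
- Since $s_{ij}\dot\pi_{ij}=\dot s_{3-i,j}-\pi_{ij}\dot s_{ij}$, a penalty contributes at most $100h_j^2/\sigma_j$.

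This proves the first claim. By Lemma 4, $\sigma_j\ge(m+|j+t|)/10$, so $\|\nabla^2F\|\le C$. For each integer $l\ge0$, at most two indices $j$ have $|j+t|\in[l,l+1)$. Hence $\sum_j1/\sigma_j\le20\sum_{l=1}^n1/l\le Cp$, which bounds the trace. $\square$

**Lemma 6** (Self-concordance). *For every $\mathbf U$, the function $f_{\mathbf U}$ satisfies Assumption 3 with constant $Cp/\sqrt m$.*

*Proof.* Fix $h\in\mathbb R^n$ and use the direction $(h,\nabla t(x)^\top h)$. By Lemma 9,

$$r^2:=h^\top\nabla^2G(x)h=\ddot\Phi,\qquad\nabla^3G(x)[h,h,h]=\dddot\Phi.$$

Lemma 4 gives $|y_{ij}|\le r$. Therefore $|\dot\pi_{ij}|=\pi_{ij}|y_{3-i,j}-y_{ij}|\le8r$.

Each logarithm has third derivative $-2y_{i1}^3$. Applying Lemma 8 to the links and penalties, we obtain

$$|\dddot\Phi|\le3r^3+\sum_{i,j}p(p-1)(p-2)\,e_{ij}^{p-3}s_{ij}|\dot\pi_{ij}|^3.\tag{21}$$

Terms with $e_{ij}=0$ vanish. We split the others into two groups.

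**Terms with $e_{ij}\ge\frac12$.** Each is at most $2p\cdot8r$ times the corresponding term of (17). Their sum is at most $16pr^3$.

**Terms with $0<e_{ij}<\frac12$.** Here $\pi_{ij}>3$. The identity $j+t=2s_{1j}-s_{2j}$ gives $j+t<-s_{1j}$ if $i=1$, and $j+t>5s_{2j}$ if $i=2$. In both cases $s_{ij}\le|j+t|$. By Lemma 4, some index $j'$ has $|j'+t|\le8\sigma$. Since $\sigma\ge30$ and $n\ge64$,

$$s_{ij}\le n+8\sigma\le n\sigma.$$

Lemma 5 gives $r^2\le C\|h\|^2/\sigma$, so $s_{ij}r^2\le Cn\|h\|^2$. There are at most $2n$ such terms, and their sum is at most

$$Cp^32^{-p}n^2\,r\|h\|^2\le Cp\,n^{-3}\,r\|h\|^2.$$

The last step uses $p^22^{-p/2}\le C$ and $2^{-p/2}\le n^{-5}$.

Substituting into (21) gives $|\nabla^3G[h,h,h]|\le Cpr(r^2+n^{-3}\|h\|^2)$. Multiplying by $m$ and using $m\le n$,

$$|\nabla^3F(x)[h,h,h]|\le\frac{Cp}{\sqrt m}\Big(h^\top\nabla^2F(x)h+\frac{\|h\|^2}{18n^2}\Big)^{3/2}.$$

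The regularizer in (14) has Hessian $\mathbf I/(18n^2)$ and zero third derivative, and $\mathbf U^\top$ does not increase norms. So the third derivative of $f_{\mathbf U}$ is at most $Cp/\sqrt m$ times the cube of its local norm. The result quoted in Appendix A completes the proof. $\square$

### D.4 FINAL PROOF

*Proof of Theorem 3.* Let $n=k+63$. For a hard chain and $\ell>0$, consider

$$\tilde f(x)=\frac{\ell D^2}{R^2}f_{\mathbf U}\Big(\frac RDx\Big).$$

Queries to $\tilde f$ are equivalent to queries to $f_{\mathbf U}$. By Lemma 2, $\tilde f$ satisfies Assumption 1, and every deterministic method with $k$ queries has, for some $\mathbf U$, error at least

$$\frac{\ell D^2n}{R^2}\ge\frac{c\,\ell D^2}{k^2}.\tag{22}$$

The scaling multiplies Hessians by $\ell$ and the self-concordance constant by $R/(D\sqrt\ell)$. The regularizer in (14) adds at most one to the norm and the trace of $\nabla^2f_{\mathbf U}$.

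**(a)** Take $F(x)=-\frac32x_1+\sum_{l=2}^n(x_l-x_{l-1})^2$. Property (H1) is clear, $F(0)=0$, and $F(6n\mathbf 1)=-9n$. Since $a^2+\frac32a\ge-1$ for all $a$,

$$F(x)\ge-\tfrac32x_j+\sum_{l=2}^j\Big[(x_l-x_{l-1})^2+\tfrac32(x_l-x_{l-1})\Big]\ge-\tfrac32x_j-j.$$

So $F$ is a hard chain. The Hessian of $f_{\mathbf U}$ is constant, with norm at most $9$ and trace at most $5n$. With $\ell=\min\{L/9,\,T/(5n)\}$, Assumptions 2 and 3 hold, and (22) gives (a).

**(b)** If $d_{\rm eff}\ge k$, the claim follows from (a). Otherwise, take the function of Section D.2 with

$$m=\max\{p,\ d_{\rm eff}/p\}\in[p,n],\qquad\ell=\frac{c_0T}{mp}=c_0L\min\Big\{1,\frac{d_{\rm eff}}{p^2}\Big\}.$$

By Lemma 5, Assumption 2 holds for a small absolute constant $c_0$. By Lemma 6, the squared self-concordance constant of $\tilde f$ is at most

$$\frac{Cp^2R^2}{m\ell D^2}\le\frac{C(pn)^3}{TD^2}=CM^2\Big(\frac{pn}{k_*}\Big)^3.$$

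Since $p\le C\ln(2k)$ and $n\le64k$, this is at most $M^2$ when $k\ln(2k)\le ck_*$ with $c$ small enough. So Assumption 3 holds, and (22) gives (b). $\square$

*Proof of Corollary 1.* If $K=(LD^2/\varepsilon)^{1/2}$, the first entry of (5) gives $\mathcal K(\varepsilon)=\mathcal O(K)$. Otherwise, $k_*$ and $(TD^2/\varepsilon)^{1/3}$ are both at most $K$, and the second entry gives $\mathcal O(K\ln K)$. If $\varepsilon\le M^{-2}\Lambda^{-3}$, then $k_*\Lambda\le(TD^2/\varepsilon)^{1/3}$, so (5) is $\mathcal O(K)$.

For the lower bounds, note that $\varepsilon\le LD^2/K^2$. Let $c_1$ be a sufficiently small absolute constant.

- If $\varepsilon\le M^{-2}$, then also $\varepsilon\le2TD^2/K^3$. Theorem 3(a) gives $\mathcal E(\lfloor c_1K\rfloor)>\varepsilon$.
- If $\varepsilon>M^{-2}$, then $K\le2^{1/3}k_*$. For $k=\lfloor c_1K/\ln K\rfloor$ we have $k\ln(2k)\le c_1K$. Theorem 3(b) applies and gives $\mathcal E(k)\ge cLD^2/(k\ln K)^2>\varepsilon$. $\square$

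## E TECHNICAL LEMMAS

These facts are standard. We prove them in the form used above.

**Lemma 7.** *Let Assumptions 1 and 3 hold, and put $\beta(h)=f(x+h)-f(x)-\nabla f(x)^\top h$.*

*(a) $\nabla^2f(x)\succ0$.*

*(b) If $M\|h\|_x\le\frac12$, then $\beta(h)\le\|h\|_x^2$.*

*(c) If $0<\theta\le1/(16M^2)$, then $\beta(h)\ge\sqrt\theta\,\|h\|_x-\theta$ for all $h$.*

*Proof.* By (3), the kernel of the Hessian is locally constant, and hence constant. The function $f$ is affine along any vector in this kernel. A nonzero kernel would put a ray in the initial level set. This proves (a).

Next, $\beta(h)=\int_0^1(1-u)\,h^\top\nabla^2f(x+uh)h\,du$. Part (b) follows from (3) and $1-u\le(1-u/2)^2$.

If $\|h\|_x\le4\sqrt\theta\le1/M$, then (3) gives

$$\beta(h)\ge\|h\|_x^2\int_0^1(1-u)^3\,du=\frac{\|h\|_x^2}4\ge\sqrt\theta\,\|h\|_x-\theta.$$

Otherwise, put $\alpha=4\sqrt\theta/\|h\|_x<1$. Convexity gives $\beta(h)\ge\beta(\alpha h)/\alpha\ge4\theta/\alpha=\sqrt\theta\,\|h\|_x$. This proves (c). $\square$

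**Lemma 8.** *Let $a$ and $b>0$ be affine functions of one variable, let $\rho=a/b$, and let $Q=b\,\phi(\rho)$ with $\phi\in C^3$. Then $b\dot\rho=\dot a-\rho\dot b$, and*

$$\dot Q=\dot b\,\phi(\rho)+b\,\phi'(\rho)\dot\rho,\qquad\ddot Q=b\,\phi''(\rho)\dot\rho^2,\qquad\dddot Q=b\,\phi'''(\rho)\dot\rho^3-3\frac{\dot b}b\ddot Q.$$

*Proof.* Differentiating $b\rho=a$ gives the first identity and $b\ddot\rho=-2\dot b\dot\rho$. Substitute the latter into the successive derivatives of $Q$. $\square$

**Lemma 9.** *Let $\Phi$ be convex and $C^3$ on an open convex set, with $\Phi_{tt}>0$. Suppose that $\Phi(x,\cdot)$ has a minimizer $t(x)$ for every $x$. Then $G(x)=\Phi(x,t(x))$ is convex and $C^3$, and $\nabla G=\nabla_x\Phi$. With $\hat h=(h,\nabla t(x)^\top h)$,*

$$\nabla^2G[h,h]=\nabla^2\Phi[\hat h,\hat h]=\min_\tau\nabla^2\Phi[(h,\tau),(h,\tau)],\qquad\nabla^3G[h,h,h]=\nabla^3\Phi[\hat h,\hat h,\hat h].$$

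*Proof.* Partial minimization preserves convexity. The implicit function theorem, applied to $\Phi_t=0$, shows that $t(\cdot)$ is $C^2$. Hence $\nabla G(x)=\nabla_x\Phi(x,t(x))$ is $C^2$.

Differentiating $\Phi_t=0$ gives $\nabla^2\Phi[\hat h,(0,1)]=0$, which yields both formulas for $\nabla^2G$. Differentiating the first of them along $h$ gives $\nabla^3\Phi[\hat h,\hat h,\hat h]+2\nabla^2\Phi[\hat h,(0,\nabla^2t[h,h])]$. The second term vanishes. $\square$

## F LIMITATIONS

Theorem 3 is proved for deterministic methods, and we do not know whether randomization can lower the threshold $k_*$. A gap of order $\ln^2K$ remains in the general case of Corollary 1. Algorithm 2 differs from the method of [IB], so Theorem 2 improves the guarantee for the problem class and makes no claim about that method. Our analysis assumes exact arithmetic and known bounds $L,T,D,M$, and we have not tested the algorithm numerically.
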